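\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\id}{\mathbb I}
\newcommand{\bU}{\mathbb U}
\newcommand{\bS}{\mathbb S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dagg}{^{\dagger}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
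\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\U}{U}

\title{Barren Plateaus in Interleaved Linear Combinations:\\
Quantitative Saturation and Finite-Depth Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating controlled branch unitaries with ancilla mixers generates every
traceless direction allowed by the associative algebra of the branches. This
saturation theorem of Koutahi, Kananian, and Jacobsen gives no rate, and its
consequences for barren plateaus assume that the whole circuit is Haar-random.
We prove a quantitative version for random mixers and $L\geq2$ independent
branches with arbitrary distributions on $\U(d)$. Let $\delta$ be the
first-moment spectral gap of the branches, computed without the ancilla. At every
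fixed moment order, one layer has gap $\Theta(\delta)$ relative to the saturated
group, with constants independent of $L$ and $d$. Over all representations at
once, its gap lies between $c\delta/\log(Ld)$ and $\delta$. If $L\geq3$ and the
branches are Haar-random on a common compact group, the gap exceeds an absolute
constant. These bounds replace the joint Haar assumption by a depth condition.
We also extend the single-pass gradient floor to every depth and calculate the
finite-depth loss variance for matchgate branches on $n$ qubits. It reaches the
scale of its Haar value at depth $\log(2^n/n)/\log((L+1)/2)$.
\end{abstract}

\section{Introduction}

A randomly initialized quantum circuit can be trained only if its gradients are
large enough to measure. When their variance is exponentially small in the number
$n$ of qubits, the model has a barren plateau \cite{McClean}. A common diagnosis
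computes the Lie algebra of the gates and then treats the circuit as a
Haar-random element of the corresponding group \cite{Ragone,Fontana}. The second
step is an assumption about depth, and it has to be justified for each
architecture.

We consider an architecture derived from the linear combination of unitaries
(LCU) \cite{ChildsWiebe}. An $L$-dimensional ancilla selects one of $L$
\emph{branch} unitaries acting on a $d$-dimensional system. An \emph{interleaved
circuit} repeats this selection $T$ times and applies ancilla unitaries $C_j$,
called \emph{mixers}, in between:
\begin{equation}
 W_T=C_TS_T\cdots C_1S_1C_0,\qquad
 S_j=\sum_{\ell=1}^L\ket\ell\bra\ell\otimes U_{j,\ell}.
 \label{eq:W}
\end{equation}
Koutahi, Kananian, and Jacobsen \cite{KKJ} determined which transformations such
circuits can reach. If the branches jointly split the system into irreducible
blocks of dimensions $d_i$, full ancilla control generates all of
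$\prod_i\SU(Ld_i)$. They call this \emph{saturation}. Their variance predictions
for \eqref{eq:W} then assume that $W_T$ has the moments of Haar measure. They
leave open whether a given initialization approaches those moments and how the
variance depends on $T$.

We address both problems. How quickly does a random interleaved circuit fill the
group made available by saturation? How much training signal remains at a given
depth?

For the first question, we show that one number governs the rate. It is the
\emph{branch gap} $\delta$, which measures how strongly conjugation by a random
branch contracts a system operator on average. It involves a single copy of the
system and no ancilla. With random mixers, the joint gap at any fixed moment
order equals $\delta$ up to a constant factor. The joint gap over all
representations equals $\delta$ up to a factor $O(\log(Ld))$. The branch
distributions may differ from one another, have finite support, or lie close to
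the identity, and one ancilla qubit is enough. For at least three branches drawn
from the Haar measure of a common compact group, we remove the logarithm.

For the second question, the gap bounds show that loss and gradient variances
concentrate within $O(n/\delta)$ layers. In the other direction, we prove a
gradient floor at every depth, whose case $T=1$ is the floor of \cite{KKJ}. For a
common branch group we also obtain the loss moments in closed form. With
matchgate branches and fixed $L$, the benchmark gradient of \cite{KKJ} has
inverse-polynomial variance exactly when $T=O(\log n)$ and exponentially small
variance exactly when $T=\Omega(n)$.

Section~\ref{sec:gap} states the gap theorems. Section~\ref{sec:variance} turns
to finite-depth variances, and Section~\ref{sec:matchgate} evaluates them for
matchgates. The longer proofs are deferred to the appendices.

\section{Relation to prior work}

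Our results connect the algebraic theory of control through an ancilla with
spectral gaps of random walks on unitary groups.

\paragraph{Control through an ancilla.}
The starting point is the saturation theorem \cite[Theorem~5.8]{KKJ}. Earlier,
Kato et al.~\cite{Kato} classified the Lie algebras that arise from full control
of a probe coupled to a larger system. Both results describe reachable sets.
Theorem~\ref{thm:main} supplies a rate of convergence, and it implies the
generation statement of \cite{KKJ} (Remark~\ref{rem:recover}).

\paragraph{From first moments to higher moments.}
The closest precedent is the construction of tensor product expanders by
Sen~\cite{Sen}, based on the quantum zigzag product \cite{BST}. It places the
controlled unitaries of a first-moment expander between random operations on the
control register. That register must be large compared with the moment order.
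Here its dimension can be two, whatever the order.

\paragraph{Spectral gaps on unitary groups.}
Haah et al.~\cite{HLT} used Casimir operators to prove a gap $\Omega(1/t)$ at
order $t$ for random Pauli rotations. Baer and Haah~\cite{BH} proved constant
gaps in all representations for that walk and for brickwork circuits. Dong and
Fan~\cite{DF} computed these gaps, and Anshu et al.~\cite{Anshu} obtained
expanding generating sets of bounded size. These theorems concern specific
ensembles. Theorem~\ref{thm:main} allows arbitrary branch distributions, and
Theorem~\ref{thm:common} gives a constant gap for every compact branch group, in
any dimension and with any block structure. General generating measures are
treated by Bourgain and Gamburd~\cite{BG}, assuming algebraic entries, and by
Varj\'u~\cite{Varju}, with a loss depending on the representation. Their
constants depend on the group.

\paragraph{Methods used in the proofs.}
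The comparison with a Casimir operator in Appendix~\ref{app:fixed} follows the
strategy of \cite{HLT}. The additional ingredient is a dimension-free estimate
for the partial transpose of a quantum expander. Appendix~\ref{app:all} combines
the Paley--Zygmund method with a Gaussian comparison of the kind used by Marcus
and Pisier~\cite{MP}. Casimir inequalities that are uniform in the moment order
also appear in the design construction \cite{HighOrder}.
Appendix~\ref{app:common} adapts the triangle method of Knabe~\cite{Knabe} and
Caputo~\cite{Caputo}, which is also the method of \cite{BH}. Our triangles come
from pairwise independent quotients of group elements.

\paragraph{Finite depth and matchgates.}
Khatri et al.~\cite{Stacked} calculate moments of stacked LCUs, in which every
layer is postselected. Their free-fermion loss-variance bound decays by the
factor $24/((L+1)(L+2)(L+3))$ per layer. In \eqref{eq:W} the ancilla is reused,
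and we find the factor $2/(L+1)$. Trigueros et al.~\cite{Doped} study designs
obtained by adding non-Gaussian gates to matchgate circuits, which is another
ensemble.

\section{Preliminaries}

We first fix the sampling law and the group in which the circuit moves. We then
define the gaps to be compared.

\subsection{Notation}

We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt (HS) norm, and $\tr$ for the trace divided by the dimension.
Linear maps on matrices carry the operator norm induced by the HS norm. The
ancilla matrix units are $E_{ab}=\ket a\bra b$, and $\diag(x_1,\ldots,x_L)$ means
$\sum_aE_{aa}\otimes x_a$. Representations are finite-dimensional, continuous,
and unitary. Logarithms are natural, and $c$ denotes a positive absolute
constant.

\subsection{Branches, mixers, and the saturated group}

Let $L\geq2$, and let $\mu_1,\ldots,\mu_L$ be Borel probability measures on
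$\U(d)$. Unless stated otherwise, all the unitaries $U_{j,\ell}$ and $C_j$ in
\eqref{eq:W} are independent, $U_{j,\ell}$ has law $\mu_\ell$, and $C_j$ is
Haar-random on $K=\SU(L)\otimes\id$. We write $S=\diag(U_1,\ldots,U_L)$ and $C$
for one sample of each kind, and put $N=Ld$.

The \emph{system envelope} $\calA$ is the unital $*$-algebra generated by the
supports of the $\mu_\ell$. We exclude the trivial case $\calA=\C\id$. In a
suitable basis,
\begin{equation}
 \calA=\bigoplus_{i=1}^qM_{d_i}(\C)\otimes\id_{m_i}.
 \label{eq:blocks}
\end{equation}
With $N_i=Ld_i$, the unitary group of $M_L(\C)\otimes\calA$ and its
\emph{saturated subgroup} are
\[
 \bU=\prod_{i=1}^q\U(N_i),\qquad \bS=\prod_{i=1}^q\SU(N_i).
\]
Every $W_T$ lies in $\bU$. Moreover $K\subseteq\bS$, and $\bU$ is the product of
$\bS$ and the center of $\bU$.

For an input state $\rho$ and a Hermitian observable $O$, set
$\widetilde\rho=E_{11}\otimes\rho$ and $\widetilde O=E_{11}\otimes O$. The loss
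is
\[
 \calL(W)=\Tr[\widetilde OW\widetilde\rho W\dagg],\qquad \calL_T=\calL(W_T).
\]
This is the unnormalized block loss of \cite{KKJ} at unit scale.

\subsection{The branch gap and the joint gaps}

A branch cannot change an operator in the commutant $\calA'$. The branch gap
records the weakest average contraction among the operators orthogonal to it.

\begin{definition}[Branch gap]
Let $\Phi_\ell(Y)=\E[U_\ell YU_\ell\dagg]$, and let $\Psi_\infty$ be the
HS-orthogonal projection onto $\calA'$. Define
\[
 \Psi=\frac1L\sum_{\ell=1}^L\Phi_\ell\dagg\Phi_\ell,\qquad
 \delta=1-\|\Psi-\Psi_\infty\|.
\]
\end{definition}

For the joint circuit, the corresponding quantity is defined in any
representation of $\bU$. Vectors fixed by $\bS$ detect only the determinants of
the blocks, so we remove them.

\begin{definition}[Joint gaps]
For a representation $\pi$ of $\bU$, let $\Pi_\pi$ project onto the $\bS$-fixed
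vectors, and put
\[
 \Delta(\pi)=1-\big\|\E[\pi(SC)](\id-\Pi_\pi)\big\|^2.
\]
The \emph{gap at order $t$} is $\Delta_t=\Delta(\pi_t)$, where
$\pi_t(W)=W^{\otimes t}\otimes\overline W^{\otimes t}$. The \emph{uniform gap} is
$\Delta=\inf_\pi\Delta(\pi)$.
\end{definition}

The projector $\Pi_\pi$ commutes with $\pi(\bU)$ because $\bS$ is normal. The gap
of a direct sum is the least gap of its summands. Since $\pi_{t+1}$ contains
$\pi_t$, we have $\Delta_1\geq\Delta_2\geq\cdots\geq\Delta$.

\section{Quantitative saturation}\label{sec:gap}

The saturation theorem identifies the generated group from the commutant of the
branches, which is the fixed space of their first moments. We now show that the
first moments also control the speed of generation.

\subsection{Arbitrary branch distributions}

\begin{theorem}[Quantitative saturation]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all
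$L\geq2$, all $d$, and all branch laws $\mu_1,\ldots,\mu_L$, one has
$\Delta_1=\delta$ and:
\begin{enumerate}
\item[(i)] for every $t\geq1$,
\[
 \frac{c\,\delta}{t\log(2t)}\leq\Delta_t\leq\delta;
\]
\item[(ii)] over all representations,
\[
 \frac{c\,\delta}{\log(Ld)}\leq\Delta\leq\delta.
\]
\end{enumerate}
\end{theorem}
\noindent Proof in Appendices~\ref{app:fixed} and~\ref{app:all}.

\medskip
Part (i) determines the gap up to a constant at each fixed order, including the
order $t=2$ that governs variances. Part (ii) follows from the case $t=4$ and the
next result, which does not use the independence of the branches.

\begin{proposition}[Fourth moments control all representations]\label{prop:four}
If $S$ has any law on $\bU$ and $C$ is an independent Haar-random element of $K$,
then $\Delta\geq\Delta_4/(7\cdot10^4\log N)$.
\end{proposition}
\noindent Proof in Appendix~\ref{app:all}.

\medskip
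The branch gap is often easy to compute, even when the branches are far from
Haar-random on $\U(d)$.

\begin{example}[Pauli branches]
Take $L=2$, with branches Haar-random on the groups of single-qubit $X$ rotations
and single-qubit $Z$ rotations on $n$ qubits, as in \cite[Example~5.5]{KKJ}. The
maps $\Phi_1,\Phi_2$ project onto the spans of $X$ strings and $Z$ strings, so
$\delta=1/2$. Two abelian branches therefore give a gap of constant order on
$\SU(2^{n+1})$ at each fixed $t$, and $\Delta=\Omega(1/n)$.

For a near-identity example, fix $k$ nonidentity Pauli strings and
$0<\phi\leq\pi/4$. Let each branch be $e^{\pm i\phi P}$, with the sign and the
string $P$ chosen uniformly. A Pauli string anticommuting with a fraction $f$ of
the list is an eigenvector of $\Phi_\ell$ with eigenvalue $1-2f\sin^2\phi$. Hence
$\delta=\Theta(f_*\phi^2)$, where $f_*\geq1/k$ is the least nonzero fraction that
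occurs.
\end{example}

\begin{remark}[Recovering saturation]\label{rem:recover}
Let $G_{\mathrm{int}}$ be the closed group generated by $K$ and the support of
$S$. If $\delta>0$, part (ii) shows that every $G_{\mathrm{int}}$-fixed vector in
a representation of $\bU$ is $\bS$-fixed. By the Peter--Weyl theorem, every
continuous right-$G_{\mathrm{int}}$-invariant function on $\bU$ is then
right-$\bS$-invariant. Applying this to the distance from $G_{\mathrm{int}}$
gives $\bS\subseteq G_{\mathrm{int}}$.

Given branch Lie algebras $\mathfrak g_\ell$, take $\mu_\ell$ to be Haar measure
on the closure of the group they each generate. The $\Phi_\ell$ are then
orthogonal projections whose ranges intersect in $\calA'$, so $\delta>0$. A
connected Lie subgroup and its closure have the same derived algebra. Thus the
interleaved Lie algebra contains $\bigoplus_i\mathfrak{su}(Ld_i)$, which is the
generation statement of \cite[Theorem~5.8]{KKJ}.
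\end{remark}

\subsection{A common branch group}

When all branches are Haar-random on one compact group, $\delta=1$. Three
branches then suffice to remove all dependence on dimension.

\begin{theorem}[Absolute gap]\label{thm:common}
Let $L\geq3$, and let every $\mu_\ell$ be Haar measure on the same compact group
$G\subseteq\U(d)$. Then $\Delta\geq1/2352$. If $3$ divides $L$, then
$\Delta\geq1/24$.
\end{theorem}
\noindent Proof in Appendix~\ref{app:common}.

\medskip
The group $G$ may be finite, abelian, or reducible, and the bound is independent
of the number and sizes of its blocks. For $L=2$, Theorem~\ref{thm:main} gives
$\Delta\geq c/\log(2d)$.

\begin{remark}[Imperfect mixers]
Suppose that the mixer law on $\SU(L)$ satisfies only
$\|\E\tau(C)\|^2\leq1-\gamma$ in each nontrivial irreducible representation
$\tau$. Let $M=\E\pi(C)$, and let $\Pi_K$ project onto the $K$-fixed vectors.
Then $MM\dagg\leq(1-\gamma)\id+\gamma\Pi_K$. Consequently
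$\|AM\|^2\leq1-\gamma+\gamma\|A\Pi_K\|^2$ for every contraction $A$. The lower
bounds of Theorems~\ref{thm:main} and~\ref{thm:common} therefore hold with an
extra factor $\gamma$.
\end{remark}

\section{Variance at finite depth}\label{sec:variance}

A gap bounds the depth at which Haar predictions become accurate. We record this
consequence first and then examine the signal present before that depth.

\subsection{Concentration without a joint-design hypothesis}

Let $V$ be Haar-random on $\bS$ and independent of the circuit. Since
$\E\pi(V)=\Pi_\pi$, independence of the layers gives
\begin{equation}
 \|\E\pi(W_T)-\E\pi(VW_T)\|\leq(1-\Delta(\pi))^{T/2}.
 \label{eq:mix}
\end{equation}

\begin{corollary}[Designs and concentration]\label{cor:conc}
Let $\delta>0$ and $T\geq1$. Put $b=\Tr(\rho^2)\Tr(O^2)$ and $d_*=\min_id_i$.
\begin{enumerate}
\item[(i)] If the $\mu_\ell$ are Haar measures of compact groups, then $W_T$ is
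an $\varepsilon$-approximate $t$-design over $G_{\mathrm{int}}$ in diamond norm
once $T\geq2\Delta_t^{-1}\log(N^t/\varepsilon)$.
\item[(ii)] For arbitrary branch laws, if $O\in\calA$ or $\rho\in\calA$, then
\[
 |\Var\calL_T-\Var\calL(V)|\leq3b\,e^{-c\delta T}.
\]
\item[(iii)] In the setting of (ii), let $\theta$ enter only $S_j$, with
$\partial_\theta S_j=iHS_j$ for a Hermitian $H\in M_L(\C)\otimes\calA$ satisfying
$\|H\|\leq h$. If $(S_j,H)$ is independent of the other factors, then
\[
 \Var(\partial_\theta\calL_T)\leq
 4h^2b\Big(\frac1{L^2d_*^2-1}+e^{-c\delta(T-1)}\Big).
\]
\end{enumerate}
\end{corollary}
\noindent Proof in Appendix~\ref{app:variance}.

\medskip
For example, let $d=2^n$ and $d_*=\Omega(d)$, with $\|O\|$ and $h$ bounded. Then
$b=O(d)$, and the gradient variance is $O(2^{-n})$ at every gate position after
$O(n/\delta)$ layers.

\subsection{A gradient floor at every depth}

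The selected block of $W_T$ is a sum over \emph{paths}
$p=(p_1,\ldots,p_T)\in\{1,\ldots,L\}^T$. Write it as $\sum_pa_pU_p$, where
\[
 a_p=\bra1C_T\ket{p_T}\bra{p_T}C_{T-1}\ket{p_{T-1}}\cdots\bra{p_1}C_0\ket1,
 \qquad U_p=U_{T,p_T}\cdots U_{1,p_1}.
\]
Thus $\calL_T=\sum_{p,p'}a_p\bar a_{p'}m_{pp'}$ with
$m_{pp'}=\Tr[OU_p\rho U_{p'}\dagg]$. Each path through the differentiated branch
contributes a fluctuation that the other paths cannot cancel.

\begin{proposition}[Path floor]\label{prop:floor}
Fix the mixers, and let $\theta$ occur only in $U_{j_0,\ell_0}$. Treat this
unitary and its derivative as one random variable. Assume that the $LT$ branch
variables are independent, that every other branch unitary has zero mean, and
that the derivative has finite second moments. Let $\E_{j,\ell}$ average over one
branch variable, and put
$g_p=\prod_{j=1}^T(1-\E_{j,p_j})\,\partial_\theta m_{pp}$. Then
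\[
 \Var(\partial_\theta\calL_T)\geq
 \sum_{p:\,p_{j_0}=\ell_0}|a_p|^4\,\E[g_p^2].
\]
\end{proposition}

\begin{proof}
We use the Hoeffding projections \cite{Hoeffding}
\[
 Q_p=\prod_j\Big((1-\E_{j,p_j})\prod_{\ell\ne p_j}\E_{j,\ell}\Big).
\]
They are mutually orthogonal projections in $L^2$ and annihilate constants. Fix
$p$ with $p_{j_0}=\ell_0$, and consider a term $\partial_\theta m_{p'p''}$. If
$p'_j\ne p''_j$ for some $j$, one of these two labels differs from $p_j$. The
corresponding unitary is undifferentiated, occurs once, and is averaged by $Q_p$,
so the result is zero. If $p'=p''\ne p$, the term does not depend on some variable
$(j,p_j)$, and $1-\E_{j,p_j}$ removes it. Hence
$Q_p\partial_\theta\calL_T=|a_p|^2g_p$. Bessel's inequality proves the claim.
\end{proof}

At $T=1$, $\E[g_p^2]$ is the gradient variance of one branch, and we recover
\cite[Proposition~4.1]{KKJ}.

\subsection{Exact loss moments}

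For a common branch group, the second moment can be followed layer by layer. Two
copies of the circuit distinguish $G$ from a full unitary group only if they
select the same branch in every layer. Each such coincidence has probability
\[
 \omega=\frac2{L+1}.
\]

\begin{theorem}[Exact finite-depth moments]\label{thm:exact}
Let all branches be Haar-random on a compact group $G$. Let $\rho$ be a pure
state in an irreducible $G$-invariant subspace $\calH_0$ of dimension $d_0$, and
let $O_0$ be the compression of $O$ to $\calH_0$. Denote by $M_G$ and $M_0$ the
values of $\E[\Tr(O_0U\rho U\dagg)^2]$ for $U$ Haar-random on $G$ and on
$\U(\calH_0)$, respectively. For $T\geq1$,
\[
 \E\calL_T=\frac{\Tr O_0}{Ld_0},\qquad
 \E\calL_T^2=\frac\omega L\big[\omega^T(M_G-M_0)+z_TM_0\big],
\]
where
\[
 z_T=z_\infty+(1-z_\infty)\Big(\frac{d_0-1}{d_0(L+1)}\Big)^T,\qquad
 z_\infty=\frac{(L+1)(d_0+1)}{2(Ld_0+1)}\in\big[\tfrac12,1\big].
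\]
\end{theorem}
\noindent Proof in Appendix~\ref{app:variance}.

\section{Matchgate branches: locating the crossover}\label{sec:matchgate}

The matchgate group on $n$ qubits is generated by Hamiltonians quadratic in $2n$
Majorana operators. Its irreducible blocks are the two parity subspaces, each of
dimension $2^{n-1}$. For these branches, \cite{KKJ} finds a polynomial variance
after one pass and an exponentially small variance under joint Haar sampling. We
connect the two regimes, using the same input, observable, and differentiated
gate.

\begin{theorem}[Matchgate crossover]\label{thm:matchgate}
Let $n\geq4$, $L\geq2$, and $T\geq1$. Take Haar-random matchgate branches,
$\rho=\ket0\bra0^{\otimes n}$, and $O=Z_1$. With $z_T$ evaluated at
$d_0=2^{n-1}$,
\begin{equation}
 \Var\calL_T=\frac\omega L\Big[\omega^T\Big(\frac1{2n-1}-\frac1{2^{n-1}+1}\Big)
 +\frac{z_T}{2^{n-1}+1}\Big].
 \label{eq:mgloss}
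\end{equation}
Write any one branch, in any layer, as $e^{i\theta X_1X_2}U$ with $U$ a
Haar-random matchgate unitary. Then
\begin{equation}
 \frac{3\,\omega^{T+1}}{L^2n^2}\leq\Var(\partial_\theta\calL_T)\leq4\Var\calL_T.
 \label{eq:mggrad}
\end{equation}
\end{theorem}
\noindent Proof in Appendix~\ref{app:variance}.

\medskip
Up to absolute constants, \eqref{eq:mgloss} equals $L^{-2}(\omega^T/n+2^{-n})$.
The two contributions balance at
\[
 T_*=\frac{\log(2^n/n)}{\log((L+1)/2)}.
\]
For fixed $L$, \eqref{eq:mggrad} shows that the gradient variance is at least
inverse-polynomial if and only if $T=O(\log n)$. It is exponentially small if and
only if $T=\Omega(n)$. The polynomial signal is therefore lost well before the
circuit reaches its Haar variance.

\section{Conclusion}

With random ancilla mixing, the first moments of the branches control both the
saturated group and the rate at which the circuit explores it. The one-layer gap
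is determined up to a constant at each fixed moment order and up to $\log(Ld)$
over all representations. Concentration thus follows from the initialization and
the depth, without a separate assumption on the joint law. For matchgate
branches, the full transition in the loss variance is explicit.

Several questions remain. We do not know whether the logarithm in
Theorem~\ref{thm:main}(ii) is necessary, or whether Theorem~\ref{thm:common}
extends to $L=2$. When $\delta=0$, as for deterministic branches, the one-layer
gap vanishes, and our results do not decide whether several layers together mix.
Correlated branches are covered only by Proposition~\ref{prop:four}, and all
variance statements concern the unnormalized loss.

\appendix

\section{Technical preliminaries}\label{app:prelim}

Each gap proof begins with a vector that is fixed by the mixers and moved very
little by the branches. We set up this vector here.

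Deleting the repeated copies in \eqref{eq:blocks} does not change $\bU$,
$\delta$, or the set of irreducible constituents of $\pi_t$, and it can only
decrease $N$. In Appendices~\ref{app:prelim}--\ref{app:common} we therefore take
all $m_i=1$. We also put $r=\lfloor L/2\rfloor$.

It suffices to bound $\Delta(\pi)$ for an irreducible representation $\pi$ of
$\bU$ that is nontrivial on $\bS$. Such a representation remains irreducible on
$\bS$, so $\Pi_\pi=0$. The operator $\E\pi(C)$ projects onto the $K$-fixed
vectors. If there are none, $\Delta(\pi)=1$. Otherwise choose a $K$-fixed unit
vector $v$ maximizing $\|\E\pi(S)v\|$, and set
\begin{equation}
 \epsilon=\Delta(\pi)=1-\|\E\pi(S)v\|^2=\E\|\pi(S)v-\E\pi(S)v\|^2.
 \label{eq:eps}
\end{equation}
A permutation of the ancilla labels, multiplied by a suitable phase, belongs to
$K$ and fixes $v$.

For a random $R\in\bU$, define $\calE(R)=\E\|\pi(R)v-v\|^2$. Call $R$
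\emph{symmetric} if $R^{-1}$ has the same law. Write $\widehat Y$ for the image of
$Y\in M_L(\C)\otimes\calA$ under the complexified derivative of $\pi$.

\begin{lemma}[Products and conjugates]\label{lem:basic}
(i) If $R_1,\ldots,R_m$ are independent copies of a symmetric $R$, then
$\calE(R_m\cdots R_1)\leq m\calE(R)$.
(ii) If $A\in M_L(\C)$ is traceless, $R\in\bU$, and $Y=R(A\otimes\id)R^{-1}$,
then $\widehat Y\pi(R)v=0$.
\end{lemma}

\begin{proof}
The operator $M=\E\pi(R)$ is a self-adjoint contraction, and
$\calE(R_m\cdots R_1)=2\langle v,(\id-M^m)v\rangle$. Part (i) follows from
$1-x^m\leq m(1-x)$ on $[-1,1]$. For (ii), $K$-invariance gives
$\widehat{A\otimes\id}\,v=0$, and
$\widehat Y=\pi(R)\,\widehat{A\otimes\id}\,\pi(R)^{-1}$.
\end{proof}

We use three standard facts about the irreducible representation of $\U(D)$ with
highest weight $\lambda\in\mathbb Z^D$ \cite{GW}. Put
$F(\lambda)=\sum_{p<p'}|\lambda_p-\lambda_{p'}|$.
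\begin{enumerate}
\item[(F1)] It occurs in
$(\C^D)^{\otimes s_+}\otimes(\overline{\C^D})^{\otimes s_-}$, where
$s_\pm=\sum_p\max(\pm\lambda_p,0)$.
\item[(F2)] The Casimir operator $\sum_e\widehat e^{\,\dagger}\widehat e$, summed
over all matrix units $e$, is the scalar $\|\lambda\|^2+F(\lambda)$.
\item[(F3)] Every weight is a convex combination of permutations of $\lambda$.
\end{enumerate}

\section{The gap at a fixed moment order}\label{app:fixed}

We will compare a product of random branches with a Haar-random unitary of
$\calA$. The comparison involves both $\E[g\otimes\bar g]$ and
$\E[g\otimes g\dagg]$. The branch gap controls the first of these. The second is
its partial transpose, and partial transposition can enlarge an operator norm by
a factor of the dimension. Taking $g$ to be a product of two independent samples
avoids this loss.

\begin{lemma}[Partial transpose of an expander]\label{lem:pt}
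Let $x,y$ be independent unitaries in $\calA$ with the same symmetric law.
Suppose that $\Theta(Y)=\E[xYx\dagg]$ satisfies $\|\Theta-\Psi_\infty\|\leq\eta$,
where $0<\eta\leq1$. Let $g=xy$, and let $u$ be Haar-random on $\prod_i\U(d_i)$.
Then
\[
 \|\E[g\otimes\bar g]-\E[u\otimes\bar u]\|\leq\eta^2,\qquad
 \|\E[g\otimes g\dagg]-\E[u\otimes u\dagg]\|\leq6\eta^{1/3}.
\]
\end{lemma}

\begin{proof}
The first difference is the matrix of
$\Theta^2-\Psi_\infty=(\Theta-\Psi_\infty)^2$. The second is block diagonal, with
blocks $B-B_0$, where $B=\E[g_i\otimes g_j\dagg]$ and
$B_0=\E[u_i\otimes u_j\dagg]$. Taking the adjoint and exchanging the tensor
factors interchanges $i$ and $j$, so assume $k=d_i\geq d_j$. The law of $g$ is
symmetric, so $B$ is self-adjoint.

\emph{Step 1: small blocks.}
Partial transposition preserves the HS norm, which gives
$\|B-B_0\|\leq\sqrt{d_id_j}\,\eta^2\leq k\eta^2$. This suffices if $k\leq1/\eta$.
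Now let $k>1/\eta$. The operator $B_0$ vanishes for $i\ne j$ and is the swap
divided by $k$ for $i=j$. Thus $\|B_0\|\leq\eta$, and it remains to prove
$\|B\|\leq5\eta^{1/3}$.

Put $M=\eta^{-2/3}$. Split the Schmidt decomposition of a unit vector
$w\in\C^k\otimes\C^{d_j}$ as $w=w_1+w_2$, where $w_1$ collects the terms with
squared coefficient at most $M/k$. Then $w_2$ has Schmidt rank at most $k/M$.
Below, $\Theta$ is restricted to the block $M_k(\C)$. It fixes the identity and
has norm at most $\eta$ on the traceless matrices, which it preserves.

\emph{Step 2: the part with small coefficients.}
Let $x'$ be an independent copy of $x$, and put $z=x_i\dagg x_i'$. Since
$\E|\tr z|^2=k^{-2}\Tr(\Theta^2)\leq k^{-2}+\eta^2$, we have
\[
 k^{-1}\E\|\Theta(z)\|_{\HS}^2\leq\E|\tr z|^2+\eta^2\leq3\eta^2.
\]
Write $B=\E_y(\id\otimes y_j\dagg)\,\E_x(x_iy_i\otimes x_j\dagg)$. Jensen's
inequality in $y$, followed by expansion of the square, gives
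\begin{align*}
 \|Bw_1\|^2&\leq\E_y\|\E_x(x_iy_i\otimes x_j\dagg)w_1\|^2
 =\E_{x,x'}\big\langle w_1,\big(\Theta(z)\otimes x_j(x_j')\dagg\big)w_1\big\rangle\\
 &\leq\E\|(\Theta(z)\otimes\id)w_1\|
 \leq\sqrt{M/k}\;\E\|\Theta(z)\|_{\HS}\leq\sqrt{3M}\,\eta.
\end{align*}
Hence $\|Bw_1\|\leq3^{1/4}\eta^{1/3}$.

\emph{Step 3: the part of low rank.}
View $w_2$ as a $k\times d_j$ matrix with polar decomposition $PJ$, where
$P\geq0$ and $\|J\|\leq1$. Then $\Tr P^2\leq1$ and $\Tr P\leq\sqrt{k/M}$.
H\"older's inequality for Schatten norms gives
\[
 |\langle w_2,(g_i\otimes g_j\dagg)w_2\rangle|
 =|\Tr(J\dagg Pg_iPJ\bar g_j)|
 \leq\|P^{1/2}\|_4^2\,\|P^{1/2}g_iP^{1/2}\|_{\HS}
 \leq\Tr(Pg_iPg_i\dagg)^{1/2}.
\]
The mean of the last trace is
$\Tr(P\,\Theta^2(P))\leq(\Tr P)^2/k+\eta^2\leq2\eta^{2/3}$. Therefore
\[
 |\langle w,Bw\rangle|\leq2\|Bw_1\|+|\langle w_2,Bw_2\rangle|
 \leq(2\cdot3^{1/4}+\sqrt2)\,\eta^{1/3}\leq5\eta^{1/3}.\qedhere
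\]
\end{proof}

The Haar reference produces the part of the Casimir operator that connects
different ancilla labels. The next lemma bounds that part from below.

\begin{lemma}[Off-diagonal Casimir bound]\label{lem:casimir}
In the irreducible representation of $\U(Lk)$ with highest weight $\lambda$, let
$\Omega=\sum_e\widehat e^{\,\dagger}\widehat e$, where $e$ ranges over the matrix
units $E_{ab}\otimes\ket x\bra y$ with $a\ne b$. Then $\Omega\geq Lk\,s(\lambda)/6$,
where $s(\lambda)=\min_{j\in\mathbb Z}\sum_p|\lambda_p-j|$.
\end{lemma}

\begin{proof}
Restrict to $\U(k)^L$, and consider an irreducible component with highest weight
$\nu\in\mathbb Z^{Lk}$. Split $F(\nu)=F_{\mathrm{in}}+F_{\mathrm{out}}$ according
to whether the two coordinates have the same ancilla label. By (F2) for $\U(Lk)$
and for each $\U(k)$, the operator $\Omega$ acts on this component as
\[
 \|\lambda\|^2+F(\lambda)-\|\nu\|^2-F_{\mathrm{in}}.
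\]
By (F3) and convexity, $\|\nu\|\leq\|\lambda\|$ and $F(\nu)\leq F(\lambda)$.
Average the triangle inequality over two coordinates with the same label, allowed
to coincide, and a third with a different label. This gives
\[
 \frac{2F_{\mathrm{in}}}{Lk^2}\leq2\cdot\frac{2F_{\mathrm{out}}}{L(L-1)k^2},
\]
so $F_{\mathrm{in}}\leq2F_{\mathrm{out}}$ and
$F_{\mathrm{in}}\leq\frac23F(\nu)$. Thus $\Omega\geq F(\lambda)/3$. Finally,
$F(\lambda)=\frac12\sum_{p'}\sum_p|\lambda_p-\lambda_{p'}|\geq Lk\,s(\lambda)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except for (ii)]
\emph{Step 1: the first moment.}
The representation $\pi_1$ is conjugation on $M_N(\C)$. Its $K$-fixed vectors are
the matrices $\id\otimes Y$, and its $\bS$-fixed vectors are those with
$Y\in\calA'$. Since
\[
 \|\E[S(\id\otimes Y)S\dagg]\|_{\HS}^2=\sum_\ell\|\Phi_\ell(Y)\|_{\HS}^2
 =L\langle Y,\Psi(Y)\rangle_{\HS},
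\]
we obtain $\Delta_1=\delta$. This proves both upper bounds.

For the lower bound, assume $\delta>0$ and take $\pi,v,\epsilon$ as in
Appendix~\ref{app:prelim}. Let $\lambda^i$ be the highest weight of $\pi$ on
$\U(N_i)$, and put $s=\sum_is(\lambda^i)\geq1$. Adding an integer to every
coordinate of $\lambda^i$ does not change the restriction to $\bS$. By (F1), that
restriction embeds in a tensor product of $s$ copies of $\C^N$ or
$\overline{\C^N}$. For blockwise traceless $Y$, the operator $\widehat Y$ is
therefore the restriction of
\begin{equation}
 \sum_{p=1}^sY^{[p]},
 \label{eq:slots}
\end{equation}
where $Y^{[p]}$ acts on factor $p$ as $Y$ or $-Y^{\mathsf T}$. In particular,
$\|\widehat Y\|\leq s\|Y\|$.

\emph{Step 2: a product acting on half of the labels.}
Let $S'=\diag(U_1',\ldots,U_L')$ be an independent copy of $S$, and let $\sigma$
be an independent uniform permutation of the labels. Define
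\[
 D=\diag(x_1,\ldots,x_r,\id,\ldots,\id),\qquad
 x_a=(U'_{\sigma(a)})\dagg U_{\sigma(a)}.
\]
Exchanging $S$ and $S'$ shows that $D$ is symmetric. The $x_a$ have a common
symmetric law, whose conjugation channel is $\Psi$. Let $S''$ agree with $S'$ on
the labels $\sigma(1),\ldots,\sigma(r)$ and with $S$ elsewhere. Because the
branches are independent, $S''$ has the law of $S$. A label permutation
conjugates $D$ to $(S'')^{-1}S$, so \eqref{eq:eps} gives
$\calE(D)=\E\|\pi(S)v-\pi(S'')v\|^2\leq4\epsilon$.

Put $\eta=(144s)^{-3}$ and $m=\lceil3\delta^{-1}\log(144s)\rceil$, so that
$\|\Psi^m-\Psi_\infty\|\leq\eta$. Let $R=\diag(g_1,\ldots,g_r,\id,\ldots,\id)$ be
a product of $2m$ independent copies of $D$. Lemma~\ref{lem:basic}(i) gives
$\calE(R)\leq8m\epsilon$. The $g_a$ may be dependent, but each has the law of the
unitary $g$ in Lemma~\ref{lem:pt} with $\Theta=\Psi^m$.

\emph{Step 3: an upper bound on a quadratic form.}
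For independent uniform signs $\zeta_a$, put
$A_\zeta=\sum_{a\leq r}\zeta_aE_{a,a+r}$. For $y\in\calA$, define
\[
 Q(y)=\sum_{a\leq r}\big\|\widehat{E_{a,a+r}\otimes y}\;v\big\|^2
 =\E_\zeta\big\|\widehat{A_\zeta\otimes y}\;v\big\|^2.
\]
The matrix $Y=R(A_\zeta\otimes\id)R^{-1}=\sum_a\zeta_aE_{a,a+r}\otimes g_a$ has
norm one. By Lemma~\ref{lem:basic}(ii), $\|\widehat Yv\|\leq s\|v-\pi(R)v\|$.
Squaring and averaging over the signs removes all terms involving two different
$g_a$. Hence
\begin{equation}
 \E Q(g)\leq s^2\calE(R)\leq8ms^2\epsilon.
 \label{eq:Qupper}
\end{equation}

\emph{Step 4: comparison with Haar measure.}
For unitary $y$, expand $\|\widehat{A_\zeta\otimes y}\,v\|^2$ into $s^2$ terms
using \eqref{eq:slots}. The terms with equal indices do not depend on $y$. Each
other term is the expectation in $v$ of an ancilla contraction tensored with one
of
\[
 y\dagg\otimes y,\qquad y\dagg\otimes y^{\mathsf T},\qquad
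 \bar y\otimes y,\qquad \bar y\otimes y^{\mathsf T}.
\]
Up to adjoints, complex conjugation, and exchange of factors, these are the two
operators in Lemma~\ref{lem:pt}. Thus
$|\E Q(g)-\E Q(u)|\leq6s^2\eta^{1/3}=s/24$.

\emph{Step 5: the Haar value.}
Label permutations show that $\|\widehat{E_{ab}\otimes y}\,v\|$ is the same for
all $a\ne b$. The entries of $u$ are uncorrelated, with second moment $1/d_i$ in
block $i$. Let $\Omega_i$ be the operator of Lemma~\ref{lem:casimir} for that
block. Then
\[
 \E Q(u)=\frac r{L(L-1)}\sum_i\frac{\langle v,\Omega_iv\rangle}{d_i}
 \geq\frac{rs}{6(L-1)}\geq\frac s{12}.
\]
Consequently $\E Q(g)\geq s/24$, and \eqref{eq:Qupper} yields
\[
 \epsilon\geq\frac1{192\,ms}\geq\frac{\delta}{768\,s\log(144s)}.
\]
Every weight of $\pi_t$ has $\ell^1$ norm at most $2t$. Its constituents
therefore have $s\leq2t$, which proves (i).
\end{proof}

\section{From fourth moments to all representations}\label{app:all}

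The loss in $s$ above comes from bounding $\widehat Y$ by its operator norm. We
now use a fourth moment in its place. For a Haar-random conjugate of an ancilla
generator, that moment is comparable to the squared second moment in every
representation.

Let $\mathfrak p_i$ be the space of traceless Hermitian $N_i\times N_i$ matrices,
and put $\mathfrak p=\bigoplus_i\mathfrak p_i$. If $(\tau_{i\alpha})_\alpha$ is an
HS-orthonormal basis of $\mathfrak p_i$, Schur's lemma gives
$\sum_\alpha\widehat\tau_{i\alpha}^{\,2}=\kappa_i\id$. The sum
$\kappa=\sum_i\kappa_i$ is positive because $\pi$ is nontrivial on $\bS$. In the
defining representation of block $i$, the corresponding scalar is
$\kappa_i^0=(N_i^2-1)/N_i$. Define
\[
 X_0=\sum_{a\leq r}(E_{aa}-E_{a+r,a+r})\otimes\id,\qquad
 \sigma^2=\frac{2r}L\sum_i\frac{\kappa_i}{\kappa_i^0}.
\]
Since $2r/L\geq2/3$, we have
\begin{equation}
 \sum_i\kappa_i/\kappa_i^0\leq\tfrac32\sigma^2,\qquad
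 \kappa\leq\tfrac32N\sigma^2.
 \label{eq:kappa}
\end{equation}

\begin{lemma}[Moments of a random generator]\label{lem:khin}
Let $X=VX_0V\dagg$ with $V$ Haar-random on $\bS$. Then
$\E\widehat X^2=\sigma^2\id$ and $\E\widehat X^4\leq972\,\sigma^4\id$.
\end{lemma}

\begin{proof}
The blocks $X_i$ are independent and centered. The covariance of $X_i$ is the
scalar $2rd_i/(N_i^2-1)=2r/(L\kappa_i^0)$ on $\mathfrak p_i$. This proves the
first identity. By Schur's lemma $\E\widehat X^4$ is scalar, so it suffices to
bound its normalized trace.

\emph{Step 1: Gaussian sums.}
Suppose that Hermitian matrices $A_\alpha$ satisfy
$\sum_\alpha A_\alpha^2=\beta\id$, and let $\xi_\alpha$ be independent standard
real Gaussians. Wick's formula and $|\tr(ABAB)|\leq\tr(A^2B^2)$ give
\begin{equation}
 \E\tr\Big(\sum_\alpha\xi_\alpha A_\alpha\Big)^4\leq3\beta^2.
 \label{eq:wick}
\end{equation}

\emph{Step 2: a coupling in one block.}
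Let $\Gamma_i$ be a standard Gaussian vector in $\mathfrak p_i$, with eigenvalues
$\gamma_1\geq\cdots\geq\gamma_{N_i}$, and put $h=rd_i$. Realize $X_i$ as the
projector onto the first $h$ eigenvectors minus the projector onto the last $h$.
This has the required law by unitary invariance. The eigenbasis is Haar-random
and independent of the eigenvalues, and $-\Gamma_i$ has the law of $\Gamma_i$.
Averaging within the eigenspaces of $X_i$ therefore gives
\[
 \E[\Gamma_i\mid X_i]=a_iX_i,\qquad
 2a_i=\frac1h\,\E\sum_{j\leq h}(\gamma_j-\gamma_{N_i+1-j}).
\]
The summands decrease with $j$, and $h\leq\lfloor N_i/2\rfloor$. Their sum over
all $j\leq N_i/2$ equals $\sum_j|\gamma_j-\gamma_*|$, where $\gamma_*$ is a
median. Since $\sum_j\gamma_j=0$, we have
$N_i|\gamma_*|\leq\sum_j|\gamma_j-\gamma_*|$, so this sum is at least
$\frac12\sum_j|\gamma_j|$. It follows that $2a_i\geq\E\tr|\Gamma_i|$.

Now $\E\tr\Gamma_i^2=\kappa_i^0$, while \eqref{eq:wick} gives
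$\E\tr\Gamma_i^4\leq3(\kappa_i^0)^2$. H\"older's inequality implies
$\E\tr|\Gamma_i|\geq(\kappa_i^0/3)^{1/2}$. Hence $a_i^2\geq\kappa_i^0/12$.

\emph{Step 3: convexity.}
Couple the blocks independently, and put $\Gamma=\bigoplus_i\Gamma_i/a_i$. Then
$X=\E[\Gamma\mid X]$. The function $Y\mapsto\tr\widehat Y^4$ is convex on
$\mathfrak p$. Jensen's inequality, \eqref{eq:wick}, and \eqref{eq:kappa} give
\[
 \E\tr\widehat X^4\leq\E\tr\widehat\Gamma^4
 \leq3\Big(\sum_i\kappa_i/a_i^2\Big)^2\leq3(18\sigma^2)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four} and Theorem~\ref{thm:main}(ii)]
Assume $\Delta_4>0$, and take $\pi,v,\epsilon$ as in Appendix~\ref{app:prelim}.
Let $Z=(S'C')^{-1}SC$, where $(S',C')$ is an independent copy of $(S,C)$. This
element is symmetric. In any representation its mean is $M\dagg M$, where $M$ is
the mean of $SC$. In particular, $\calE(Z)=2\epsilon$. Let $R$ be a product of
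\[
 m=\lceil\Delta_4^{-1}\log(3N^4)\rceil\leq8\Delta_4^{-1}\log N
\]
independent copies of $Z$. Then $\calE(R)\leq2m\epsilon$. Put $Y=RX_0R^{-1}$.

\emph{Step 1: matching two moments.}
For $k\in\{2,4\}$, the complexification of $\mathfrak p^{\otimes k}$ is contained
in $\pi_4$. The center of $\bU$ acts trivially on it, so its $\bS$-fixed vectors
are $\bU$-fixed. With $X$ as in Lemma~\ref{lem:khin}, it follows that
\[
 \|\E Y^{\otimes k}-\E X^{\otimes k}\|_{\HS}
 \leq(1-\Delta_4)^m\|X_0\|_{\HS}^k\leq\frac{N^{k/2}}{3N^4}.
\]
Consider the linear functional
$Y_1\otimes\cdots\otimes Y_k\mapsto\langle v,\widehat Y_1\cdots\widehat Y_kv\rangle$
on $\mathfrak p^{\otimes k}$. Its squared norm is at most
$\sum\|\widehat\tau_1\cdots\widehat\tau_kv\|^2=\kappa^k$, where the sum runs over
all $k$-tuples of basis elements. By \eqref{eq:kappa},
\[
 \big|\E\langle v,\widehat Y^kv\rangle-\E\langle v,\widehat X^kv\rangle\big|
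 \leq\frac{(\frac32N^2\sigma^2)^{k/2}}{3N^4}.
\]
Lemma~\ref{lem:khin} now gives $\E\langle v,\widehat Y^2v\rangle\geq\sigma^2/2$
and $\E\langle v,\widehat Y^4v\rangle\leq973\,\sigma^4$.

\emph{Step 2: cancelling the scale.}
By Lemma~\ref{lem:basic}(ii),
$\langle v,\widehat Y^2v\rangle=\langle\widehat Y^2v,\,v-\pi(R)v\rangle$. The
Cauchy--Schwarz inequality yields
\[
 \sigma^4/4\leq\E\langle v,\widehat Y^4v\rangle\,\calE(R)
 \leq1946\,\sigma^4m\epsilon.
\]
The factor $\sigma^4$, which carries the dependence on $\pi$, cancels. Thus
$\epsilon\geq1/(7784m)$, proving the proposition. Theorem~\ref{thm:main}(ii)
follows by inserting the bound of part (i) at $t=4$.
\end{proof}

\section{A common branch group}\label{app:common}

We divide the labels into three equal classes and consider rotations between
pairs of classes. Two independently sampled rotations on different pairs lie in a
common copy of $\SO(3)$. A calculation in that fixed group then bounds the gap in
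every dimension.

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Take $\pi,v,\epsilon$ as in Appendix~\ref{app:prelim}. Here $\E\pi(S)$ is a
projector, and $\epsilon$ is the squared distance from $v$ to the $G^L$-fixed
vectors.

Put $k=\lfloor L/3\rfloor$, and identify the span of the first $3k$ labels with
$\C^3\otimes\C^k$. Let $\widetilde G$ be the compact group of matrices
\begin{equation}
 x=\diag(g_1,\ldots,g_k)(P\otimes\id),
 \label{eq:monomial}
\end{equation}
where $g_j\in G$ and $P\in\U(k)$ is a permutation matrix times a diagonal
unitary. Independent Haar choices of these factors give Haar measure on
$\widetilde G$. This group contains $i\id$ and spans $M_k(\C)\otimes\calA$. For
$1\leq a<b\leq3$, with $E_{ab}$ now acting on $\C^3$, define
\[
 J_{ab}(x)=E_{ab}\otimes x-E_{ba}\otimes x^{-1}.
\]
Let $h_{ab}(x)$ be the orthogonal projector onto the range of
$\widehat{J_{ab}(x)}$. Let $\mathsf H_{ab}$ be its Haar average over
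$\widetilde G$, and put $\mathsf H=\mathsf H_{12}+\mathsf H_{13}+\mathsf H_{23}$.

\emph{Step 1: one triangle.}
Fix $x_1,x_2,x_3\in\widetilde G$. The matrices $J_{ab}(x_ax_b^{-1})$ are the
standard generators of $\SO(3)\otimes\id$, conjugated by $\diag(x_1,x_2,x_3)$.
Write $h_e$ for their three projectors and $h=\sum_eh_e$.

We recall the calculation in \cite[Section~4]{HLT}. In the irreducible
representation of $\SO(3)$ of degree $j\geq1$, each generator has a
one-dimensional kernel, spanned by a unit zonal harmonic. These three harmonics
have pairwise inner product $f_j$, the value at zero of the $j$th Legendre
polynomial, and $-1/2\leq f_j\leq3/8$. Their Gram matrix has eigenvalues $1+2f_j$
and $1-f_j$, both at most $7/4$. Thus $h\geq5/4$ in this representation, while
$h=0$ in the trivial one. It follows that $h^2\geq\frac54h$, or equivalently
\begin{equation}
 \sum_{e\ne e'}h_eh_{e'}\geq\tfrac14h.
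 \label{eq:triangle}
\end{equation}

\emph{Step 2: averaging triangles.}
Choose $x_1,x_2,x_3$ independently from Haar measure. The three quotients
$x_ax_b^{-1}$ are Haar-random and pairwise independent. Averaging
\eqref{eq:triangle} and adding $\sum_e\mathsf H_e^2\geq0$ gives
$\mathsf H^2\geq\frac14\mathsf H$.

A vector in $\ker\mathsf H$ is annihilated by $\widehat{J_{ab}(x)}$ for almost
all $x$, and hence for all $x$ by continuity. Comparing $x$ with $ix$ shows that
it is annihilated by $\widehat{E_{ab}\otimes y}$ for all $a\ne b$ and
$y\in M_k(\C)\otimes\calA$. These matrices generate
$\bigoplus_i\mathfrak{sl}(3kd_i,\C)$. The vector is therefore fixed by
$\bS'=\prod_i\SU(3kd_i)$. If $\Pi'$ projects onto the $\bS'$-fixed vectors, we
conclude that $\mathsf H\geq\frac14(\id-\Pi')$.

\emph{Step 3: comparison with one layer.}
For $x$ as in \eqref{eq:monomial}, let $D\in G^L$ apply $g_1,\ldots,g_k$ to the
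labels of class $a$ and act trivially elsewhere. Then
$J_{ab}(x)=DJ_{ab}(P\otimes\id)D^{-1}$, so Lemma~\ref{lem:basic}(ii) gives
$h_{ab}(x)\pi(D)v=0$. Hence $\langle v,\mathsf H_{ab}v\rangle\leq\calE(D)$. The
element $D$ is Haar-random on a subgroup of $G^L$, and $\calE(D)$ is twice the
squared distance from $v$ to the fixed space of that subgroup. Thus
$\calE(D)\leq2\epsilon$, and Step~2 gives
\begin{equation}
 \|(\id-\Pi')v\|^2\leq24\epsilon.
 \label{eq:near}
\end{equation}
If $3$ divides $L$, then $\bS'=\bS$ and $\Pi'=0$, so $\epsilon\geq1/24$.

\emph{Step 4: the remaining labels.}
For $p\geq2$, every $W\in\SU((p+1)d_i)$ is a product of three special unitaries,
supported on the first $p$ labels, the last two labels, and the first $p$ labels.
To see this, let $E$ be the subspace with label $p+1$. The projection of $WE$ to
the first $p$ labels has dimension at most $d_i$. Choose $A\in\SU(pd_i)$ moving it
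into label $p$. Then $AWE$ lies in the last two labels, and some $B\in\SU(2d_i)$
makes $BAW$ the identity on $E$. Now $W=A^{-1}B^{-1}(BAW)$ has the stated form.

Apply this at most twice, simultaneously in all blocks. Every element of $\bS$
becomes a product of at most seven elements, each in a conjugate of $\bS'$ by a
label permutation. By \eqref{eq:near}, each factor moves $v$ by at most
$2\sqrt{24\epsilon}$. For $V$ Haar-random on $\bS$ we obtain
$2=\calE(V)\leq49\cdot96\,\epsilon$, so $\epsilon\geq1/2352$.
\end{proof}

\section{Finite-depth variances}\label{app:variance}

We first derive concentration from \eqref{eq:mix}. We then solve the two-copy
evolution for a common group and specialize it to matchgates.

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
(i) Let $G_\ell$ be the branch groups. By Remark~\ref{rem:recover},
$G_{\mathrm{int}}=\bS\cdot\prod_\ell G_\ell$. The group $\bS$ is normal and
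contains the mixers, so $VW_T$ has the law of $VS_T\cdots S_1$. This is Haar
measure on $G_{\mathrm{int}}$. The diamond norm of a map on $M_D(\C)$ is at most
$D$ times its HS operator norm. Apply \eqref{eq:mix} with $\pi=\pi_t$ and
$D=N^t$.

For the other parts, consider $f(W)=\Tr[XWYW\dagg]$, where $X,Y$ are Hermitian
and at least one belongs to $M_L(\C)\otimes\calA$. This function is invariant
under the center of $\bU$, so $f(VW_T)$ and $f(V)$ have the same law. For
$k=1,2$, equation~\eqref{eq:mix} gives
\begin{equation}
 |\E f(W_T)^k-\E f(V)^k|\leq\|X\|_{\HS}^k\|Y\|_{\HS}^k(1-\Delta_2)^{T/2}.
 \label{eq:fk}
\end{equation}
Recall that $\Delta_2\geq c\delta$ by Theorem~\ref{thm:main}(i).

(ii) Take $X=\widetilde O$ and $Y=\widetilde\rho$. The second moments differ by at
most $b(1-\Delta_2)^{T/2}$. Since $|f|\leq\sqrt b$, the squared means differ by at
most twice this amount.

(iii) Write $W_T=W_+S_jW_-$. The outer factors are independent circuits of depths
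$T-j$ and $j-1$, and
\[
 \partial_\theta\calL_T=i\Tr\big(W_+\dagg\widetilde OW_+\,
 [H,S_jW_-\widetilde\rho W_-\dagg S_j\dagg]\big).
\]
Condition on everything except the deeper outer factor, whose depth is at least
$(T-1)/2$. By cyclicity, the derivative is a function $f$ of the above form, with
$\|X\|_{\HS}^2\|Y\|_{\HS}^2\leq4h^2b$. One of $X,Y$ is a commutator with an
element of $M_L(\C)\otimes\calA$. It is therefore orthogonal to the commutant of
that algebra, and $\E f(V)=0$. We may project both $X$ and $Y$ onto the algebra
without changing $f$. Schur orthogonality for the inequivalent adjoint
representations of the factors $\SU(N_i)$ then gives
$\E f(V)^2\leq4h^2b/(L^2d_*^2-1)$. Apply \eqref{eq:fk} with $k=2$ and remove the
conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The system remains in $\calH_0$. The first mixer and branch layer make the
average state maximally mixed on $\C^L\otimes\calH_0$, which gives the mean.

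Let $A_\pm$ and $B_\pm$ be the maximally mixed states on the symmetric and
antisymmetric subspaces of $(\C^L)^{\otimes2}$ and $\calH_0^{\otimes2}$. Put
\[
 u=\frac{d_0+1}{2d_0},\qquad \Xi=uA_+\otimes B_++(1-u)A_-\otimes B_-.
\]
Terms containing $B_-$ are absent when $d_0=1$. Let $\mathcal T$ be the two-copy
twirl over $G$, and let $\Lambda$ be the two-copy channel of the random unitary
$CS$. For states $\xi_\pm$ supported on the symmetric and antisymmetric system
subspaces, we claim that
\begin{equation}
 \Lambda(A_+\otimes\xi_+)=\omega A_+\otimes\mathcal T(\xi_+)+(1-\omega)\Xi,
 \qquad\Lambda(A_-\otimes\xi_-)=\Xi.
 \label{eq:step}
\end{equation}

The mixer sends every symmetric ancilla state to $A_+$ and every antisymmetric
one to $A_-$. Decompose $A_\pm$ into the basis states $\ket{aa}$ and
$(\ket{ab}\pm\ket{ba})/\sqrt2$ with $a<b$. The states $\ket{aa}$ have total weight
$\omega$ in $A_+$. Both copies then receive the same branch, giving the first term
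of \eqref{eq:step}.

For $a<b$, let $\mathsf F$ be the system swap and define the isometry
$J\phi=(\ket{ab}\otimes\phi+\ket{ba}\otimes\mathsf F\phi)/\sqrt2$. The
corresponding input is $J\xi_\pm J\dagg$, and $S^{\otimes2}J=J(U_a\otimes U_b)$.
The two independent twirls replace $\xi_\pm$ by $\id/d_0^2=uB_++(1-u)B_-$.
Applying $J$ and the mixer produces $\Xi$. This proves \eqref{eq:step}.

After $C_0$, the two-copy state is $A_+\otimes\rho^{\otimes2}$, and
$\rho^{\otimes2}$ is supported on the symmetric subspace because $\rho$ is pure.
The map $\mathcal T$ is idempotent and fixes $B_+$. By induction, the state after
$T\geq1$ layers is
\[
 \omega^TA_+\otimes\mathcal T(\rho^{\otimes2})
 +(z_T-\omega^T)A_+\otimes B_++(1-z_T)A_-\otimes B_-,
\]
where $z_0=1$ and $z_{T+1}=\omega z_T+u(1-\omega z_T)$. The stated formula for
$z_T$ solves this recurrence. Pair the state with $\widetilde O^{\otimes2}$, using
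$\bra{11}A_+\ket{11}=\omega/L$ and $\bra{11}A_-\ket{11}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matchgate}]
Let $\mathcal Q$ be the real span of the $n(2n-1)$ Hermitian quadratic Majorana
monomials, with the norm $|\cdot|$ in which they are orthonormal. Both $O=Z_1$ and
$H=X_1X_2$ are such monomials, up to sign. The matchgate group acts on
$\mathcal Q$ by the adjoint representation of $\mathfrak{so}(2n)$, which is
irreducible for $n\geq3$. For $Y\in\mathcal Q$ and Haar-random $U$, the vector
$U\dagg YU$ is therefore centered, with scalar covariance $|Y|^2/(n(2n-1))$. The
functional $Y\mapsto\Tr(\rho Y)$ has squared norm $n$. Hence
\begin{equation}
 \E\big[\Tr(YU\rho U\dagg)^2\big]=\frac{|Y|^2}{2n-1}.
 \label{eq:quad}
\end{equation}

\emph{Loss.}
Take $\calH_0$ to be the even-parity subspace. There $O_0$ is traceless and
squares to the identity, so the mean vanishes and $M_0=1/(d_0+1)$.
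Equation~\eqref{eq:quad} gives $M_G=1/(2n-1)$. Theorem~\ref{thm:exact} now proves
\eqref{eq:mgloss}.

\emph{Gradient lower bound.}
The matchgate group contains $-\id$, so every branch has zero mean. Along a path
$p$ through the differentiated branch,
$\partial_\theta m_{pp}=\Tr(i[O',H]U\rho U\dagg)$. Here $U$ is the Haar-random
product of the path factors up to layer $j_0$, and $O'$ is $O$ conjugated by the
later factors. Commutation with $iH$ preserves $\mathcal Q$, and a twirl
annihilates $\mathcal Q$. Averaging any single path factor therefore gives zero,
so $g_p=\partial_\theta m_{pp}$.

If $j_0=T$, then $|i[O',H]|^2=4$. If $j_0<T$, then
$\E|i[O',H]|^2=16(n-1)/(n(2n-1))$, because $4(n-1)$ quadratic monomials
anticommute with $H$. In both cases \eqref{eq:quad} gives $\E g_p^2\geq3/n^2$ for
$n\geq4$. There are $L^{T-1}$ paths through the branch. Each entry of a
Haar-random mixer has fourth absolute moment $\omega/L$, so
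$\E|a_p|^4=(\omega/L)^{T+1}$. Apply Proposition~\ref{prop:floor} conditionally on
the mixers. The law of total variance gives the lower bound in
\eqref{eq:mggrad}.

\emph{Gradient upper bound.}
Since $H^2=\id$, we can write $\calL_T(\theta)=\sum_{|k|\leq2}f_ke^{ik\theta}$.
Haar invariance makes the law of this random function invariant under shifts of
$\theta$. The $f_k$ are thus orthogonal in $L^2$, and they are centered for
$k\ne0$. It follows that
\[
 \Var(\partial_\theta\calL_T)=\sum_kk^2\,\E|f_k|^2
 \leq4\sum_{k\ne0}\E|f_k|^2\leq4\Var\calL_T.\qedhere
\]
\end{proof}

\end{document}
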